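# Cellwise-Robust $k$-means Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for robust clustering usually assume that most data points are entirely correct. This fails in high dimensions when errors occur in individual cells of the data matrix, since a few errors per feature can damage every point. We study $k$-means when an adversary overwrites up to $m$ cells in each column and every optimal cluster has at least $h$ points. We give a deterministic polynomial-time algorithm that repairs the matrix. If $km/h$ is below a constant, then any $\gamma$-approximate clustering of the repaired data is a $\gamma\,(1+O((km/h)^{1/4}))$-approximate clustering of the uncorrupted data. No separation or distributional assumption is needed, and the dimension $d$ does not appear. The fourth root is optimal. More precisely, for all $k\ge3$ and $d\ge2$ the best possible ratio is $1+\Theta(\min\{(dm/h)^{1/2},(km/h)^{1/4}\})$ until $m$ reaches $\Theta(h/\min\{k,d\})$, beyond which no finite ratio is possible.

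## 1 Introduction

The $k$-means problem is a standard way to summarize a dataset. Given a matrix $X\in\mathbb R^{n\times d}$ with rows $x_1,\dots,x_n$, it asks for a set $C$ of at most $k$ centers minimizing
$$\operatorname{cost}(X,C)=\sum_{a=1}^n\min_{c\in C}\|x_a-c\|^2 .$$

One wrong entry can move the minimizer arbitrarily far. The usual remedy is to treat a small set of *rows* as outliers. However, errors often belong to *cells*: each feature is measured by its own process, and each process fails on its own few records. This is the cellwise contamination of Alqallaf et al. (2009). With a thousand features, each wrong on one percent of the records, there may be no correct row at all.

A single mean can still be estimated, one coordinate at a time. Clustering is harder, because we must also decide which rows belong together, and every distance between rows may be wrong by an arbitrary amount. Methods for this problem have been developed since Farcomeni (2014). To our knowledge, it has remained open whether any algorithm, efficient or not, achieves a bounded approximation ratio on general data at a corruption level that does not shrink with the dimension. We show that this is possible in polynomial time, and we determine the optimal ratio.

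**Formal problem definition.** Let $k,m,h$ be positive integers. A matrix $Y$ is an *$m$-corruption* of $X$ if the two differ in at most $m$ cells of each column. The positions and values of these cells are arbitrary and unknown. A set of at most $k$ centers is *$h$-balanced* for $X$ if the rows can be assigned to nearest centers so that each center receives at least $h$ rows. We call $X$ $h$-balanced if it has an $h$-balanced optimal solution. The algorithm receives $Y,k,m,h$ and outputs at most $k$ centers. Its approximation ratio is measured on the unseen matrix $X$.

### 1.1 Motivation for Our Work

**Discarding rows is insufficient.** Up to $dm$ rows contain a wrong cell. Guarantees for corrupted rows therefore require $m<h/d$, and allow no errors at all once $d\ge h$.

**Cleaning each column separately is insufficient.** Suppose half of the rows equal $(0,\dots,0)$ and half equal $(1,\dots,1)$, so the optimal $2$-means cost is zero. In each column the adversary exchanges a few zeros with ones. Every column has the same multiset of values as before, so no cell looks unusual within its column. Yet the centroids of the two groups have moved, and their approximation ratio is infinite. A wrong cell can only be recognized from the cluster of its row, which must itself be inferred from corrupted cells.

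**Missing values.** If up to $m$ cells per column are missing, by any mechanism, then filling them arbitrarily gives an $m$-corruption. Our algorithm thus also clusters incomplete data, with a guarantee on the complete data.

### 1.2 Our Results

Let $\varepsilon=(km/h)^{1/4}$. Our main result, Theorem 2.1, is a polynomial-time reduction from cellwise-robust $k$-means to ordinary $k$-means that loses a factor $1+O(\varepsilon)$. Any constant-factor algorithm for $k$-means then gives a constant-factor algorithm under corruption, and an exact solver gives ratio $1+O(\varepsilon)$. The guarantee extends to distributions with two finite moments, with a sample size independent of the dimension (Corollary 2.2).

Theorem 3.1 gives matching upper and lower bounds in every dimension $d\ge2$, and Theorem 3.2 locates the breakdown point. For $k\ge3$, the two kinds of corruption compare as follows.

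| Adversary | Best ratio | Largest tolerable $m$ |
|---|---|---|
| $m$ rows | $1+\Theta((m/h)^{1/2})$ | $\Theta(h)$ |
| $m$ cells per column | $1+\Theta(\min\{(dm/h)^{1/2},(km/h)^{1/4}\})$ | $\Theta(h/\min\{k,d\})$ |

In high dimensions, cellwise corruption thus has two effects: it multiplies the corruption level by $k$, and it halves the exponent.

### 1.3 Related Work

**Cellwise contamination.** Raymaekers and Rousseeuw (2024) survey the area. The closest works to ours are the snipped $k$-means of Farcomeni (2014) and the cellwise trimming of García-Escudero et al. (2021). Both optimize a trimmed objective by iterative methods, and we are not aware of an approximation guarantee for either. Error bounds under coordinate-level adversaries are known for mean estimation (Liu et al., 2021) and Gaussian linear regression (Diakonikolas et al., 2025). Deterministic guarantees for separating a sparse matrix from a low-rank one (Chandrasekaran et al., 2011; Hsu et al., 2011) also restrict the errors in each row and require incoherence on both sides. We assume neither.

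**Clustering with corrupted rows.** Trimmed $k$-means is due to Cuesta-Albertos et al. (1997). The size of the smallest cluster is a standard parameter for clustering from samples (Meyerson et al., 2004; Klochkov et al., 2021; Huang et al., 2023). Barak et al. (2024) show that balanced $k$-median is robust to corrupted rows and that robustness fails without balance. Our low-dimensional upper bound combines trimming with a size constraint like that of Klochkov et al.

**Coordinate-wise estimation.** Ergun et al. (2022) estimate each center one coordinate at a time, and charge the error in a coordinate to that coordinate's share of the $k$-means cost. Nguyen et al. (2023) give a sharper deterministic version. We use this technique in Lemmas A.2 and A.4. Those works are given approximately correct cluster labels and exact data, whereas we have neither.

**Other tools.** Lemma A.1 is a weighted form of the coherence-reducing reweighting of Cohen et al. (2015), for which we include a proof. Representing each point by a well-spread distribution over other points follows Steinhardt et al. (2018). The matrix that certifies our first linear program is the usual one from relaxations of $k$-means (Peng and Wei, 2007).

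## 2 Cellwise-Robust $k$-means Algorithm

**Preliminaries.** We index rows by $a,b$ and columns by $\ell$, and write $\operatorname{dist}(x,C)=\min_{c\in C}\|x-c\|$. All hidden constants are absolute, and $\varepsilon_0>0$ is a sufficiently small absolute constant. A weighted median has at least half of the weight on each closed side.

Jain and Vazirani (2001) give a deterministic polynomial-time $O(1)$-approximation for $k$-means. Its centers may be taken to be input points, since moving each center to its nearest input point multiplies the cost by at most $4$.

### 2.1 Our Algorithm

Algorithm 1 first finds a rough center, called an *anchor*, for each row. It then decides which deviations from the anchors to keep.

To find anchors, we give each row a distribution over at least $h$ neighbors. Neighbors should be close in every column, except that each column may ignore a total weight of $2m$ pairs. Finding the best neighborhoods is a linear program. The danger is that different columns ignore different pairs, so that every pair is wrong somewhere. However, the columns of the matrix of true centers lie in a $k$-dimensional space. We show that this forces a single set of pairs, of weight $O(km)$, to account for all columns at once. Coordinate-wise medians over the neighborhoods are then accurate for all but $O(km)$ rows.

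The anchors only give a constant-factor solution. To do better we keep almost all of the original data, resetting to the anchor a few rows and $O(m)$ cells per column. On the other rows, the repaired matrix differs from $X$ by a sparse matrix. The relative cost of two clusterings depends on this difference only through its inner product with a low-rank matrix, and that inner product is small.

---

**Algorithm 1: Repairing a corrupted $k$-means instance**

*Input:* $Y\in\mathbb R^{n\times d}$ and integers $k,m,h$.

1. Compute $\mu_1,\dots,\mu_n$ by Algorithm 2.
2. Let $\varrho_a$ be the radius of the smallest closed ball around $\mu_a$ that contains $\mu_b$ for at least $h/2$ indices $b$.
3. Set $\nu_a=\mu_b$, where $b$ minimizes $\|\mu_a-\mu_b\|+2\varrho_b$.
4. Compute an $O(1)$-approximate $k$-means solution for $\nu_1,\dots,\nu_n$ with centers among these points. Let the anchor $g_a$ be the center nearest to $\nu_a$.
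5. Run Algorithm 3 on the matrix with rows $y_a-g_a$, obtaining rows $z_a$.
6. **Return** the matrix $\widetilde X$ with rows $\tilde x_a=g_a+z_a$.

**Algorithm 2: Neighborhood medians**

1. Over $n\times n$ matrices $Z,Z^1,\dots,Z^d$, minimize $\sum_{\ell,a,b}Z^\ell_{ab}(y_{a\ell}-y_{b\ell})^2$ subject to
$$Z\text{ doubly stochastic},\qquad 0\le Z^\ell_{ab}\le Z_{ab}\le\frac1h,\qquad \sum_{a,b}(Z_{ab}-Z^\ell_{ab})\le2m\ \text{ for each }\ell .$$
2. Let $\mu_{a\ell}$ be a median of $y_{1\ell},\dots,y_{n\ell}$ with weights $Z_{a1},\dots,Z_{an}$.
3. **Return** $\mu_1,\dots,\mu_n$.

**Algorithm 3: Trimming a matrix $z$ of residuals**

1. Over $\alpha,\beta,w\ge0$, minimize $\sum_{a,\ell}w_{a\ell}z_{a\ell}^2$ subject to
$$\alpha_a+\beta_{a\ell}+w_{a\ell}\ge1,\qquad \sum_a\alpha_a\le64km,\qquad \sum_a\beta_{a\ell}\le m\ \text{ for each }\ell .$$
2. Set to zero every row with $\alpha_a\ge1/3$ and every cell with $\beta_{a\ell}\ge1/3$.
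3. Set to zero the $s=\lceil\sqrt{kmh}\,\rceil$ rows that now have the largest norms.
4. In each column, set to zero the $m$ cells that now have the largest absolute values.
5. **Return** $z$.

---

All proofs appear in the appendices.

**Theorem 2.1.** *Let $\varepsilon=(km/h)^{1/4}\le\varepsilon_0$, let $Y$ be an $m$-corruption of $X$, and let $C^\star$ be $h$-balanced for $X$. Algorithm 1 is deterministic and runs in polynomial time. For every $\gamma\ge1$ and every $\gamma$-approximate $k$-means solution $C$ of its output $\widetilde X$,*
$$\operatorname{cost}(X,C)\le\gamma\,(1+O(\varepsilon))\operatorname{cost}(X,C^\star).$$

The reference solution $C^\star$ need not be optimal, and $C$ need not be balanced. Hence any $k$-means solver can be used unchanged.

**The factor $\gamma$.** Repeating every row $h$ times makes any instance $h$-balanced, so our problem contains ordinary $k$-means. Theorem 2.1 shows that corruption raises the best polynomial-time ratio by a factor of at most $1+O(\varepsilon)$.

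**Corollary 2.2.** *Let $P$ be a distribution on $\mathbb R^d$ with finite second moment and optimal cost $v=\min_{|C|\le k}\mathbb E\operatorname{dist}(x,C)^2$. Suppose all clusters of some optimal solution have mass at least $p$, and $k\eta/p>0$ is below a small constant. Draw $n\ge K(k/\eta)^4\log(2/\delta)$ samples, for a large constant $K$, and let an adversary change $\eta n$ cells per column. Run Algorithm 1 with $m=\lceil3\eta n\rceil$ and $h=\lfloor pn/2\rfloor$, followed by a $\gamma$-approximation algorithm. With probability at least $1-\delta$, the resulting centers satisfy*
$$\mathbb E_{x\sim P}\operatorname{dist}(x,C)^2\le\gamma\,\bigl(1+O((k\eta/p)^{1/4})\bigr)\,v .$$

## 3 Optimal Approximation Ratio

In low dimensions it is better to treat all $dm$ affected rows as outliers. The better of the two approaches is always optimal.

**Theorem 3.1.** *Let $k\ge3$, $d\ge2$ and $\varepsilon^\star=\min\{(dm/h)^{1/2},(km/h)^{1/4}\}\le\varepsilon_0$.*

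1. *There is an algorithm with ratio $1+O(\varepsilon^\star)$ on all $m$-corruptions of $h$-balanced matrices with $d$ columns.*
2. *Every randomized algorithm has ratio $1+\Omega(\varepsilon^\star)$ with probability at least $1/2$ on some such input.*

*Neither part restricts the running time.*

The fourth root has the following explanation. Suppose the optimal cost is about $h$. We can then place about $h/t^2$ points at distance $t$ from the centers. Together they favor one of two competing solutions by a margin of $h/t$. Suppose they also lie on the boundary of another cluster. One large cell can push such a point across the boundary, even if the normal to the boundary is spread over $t^2$ columns. Using $k$ boundaries, the adversary spreads these changes over $kt^2$ columns. It therefore controls a $1/t$ fraction of the cost with only $m\approx h/(kt^4)$ changes per column.

With a larger budget, the adversary can dissolve an entire cluster into the others.

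**Theorem 3.2.** *If $m\cdot\min\{d,\lfloor(k-1)/2\rfloor\}\ge h$, then every randomized algorithm has infinite ratio with probability at least $1/2$ on some $m$-corruption of an $h$-balanced matrix.*

Each lower bound uses two matrices that differ in at most $2m$ cells per column. Both therefore also hold when $2m$ cells per column are missing and their positions are known.

## A Appendix

### A.1 Proof of Theorem 2.1

We state six lemmas and deduce the theorem. The lemmas are proved in Section A.2.

Let $c^\star_1,c^\star_2,\dots$ be the centers of $C^\star$. Fix a nearest-center assignment $\sigma$ whose clusters $P_i$ have sizes $n_i\ge h$, and let $o_a=c^\star_{\sigma(a)}$. Write
$$V=\operatorname{cost}(X,C^\star),\qquad R=\sqrt{V/h},\qquad L=\sqrt{V/s}.$$
The choice of $s$ gives
$$km\le\varepsilon^2s,\qquad s\le2\varepsilon^2h,\qquad R\le L.\tag{1}$$

We first show that the exceptions made by many functions from a low-dimensional space can be replaced by one common exceptional set.

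**Lemma A.1.** *Let $\Omega$ be a finite set with weights $Z_\omega\ge0$ and vectors $v_\omega\in\mathbb R^k$, and let $M>0$. There is a set $B\subseteq\Omega$ of weight at most $2kM$ with the following property. For every $\theta\in\mathbb R^k$ and all weights $0\le W_\omega\le Z_\omega$ with $\sum_\omega(Z_\omega-W_\omega)\le M$,*
$$\sum_{\omega\notin B}Z_\omega\langle v_\omega,\theta\rangle^2\le2\sum_\omega W_\omega\langle v_\omega,\theta\rangle^2 .$$

Applied to pairs of rows, this shows that Algorithm 2 confines the damage to $O(km)$ rows.

**Lemma A.2.** *There is a set $E$ of at most $64km$ rows such that $\sum_{a\notin E}\|\mu_a-o_a\|^2\le200V$.*

The medians of rows in $E$ may be far from every center. Step 3 of Algorithm 1 prevents such points from becoming anchors.

**Lemma A.3.** *Every anchor is within distance $150R$ of $C^\star$, and $\sum_{a\notin E}\|x_a-g_a\|^2=O(V)$.*

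We next describe the effect of Algorithm 3. Let $H$ be the set of rows zeroed as a whole in its Steps 2 and 3. Let $z'$ be the matrix after Step 3, and let $z$ be the output.

**Lemma A.4.**

1. *We have $|H|=O(s)$ and $\sum_a\|z'_a\|^2=O(V)$. Also $\|z_a\|\le\|z'_a\|=O(L)$ for every $a$.*
2. *Outside the rows $H$, the matrices $\widetilde X$ and $X$ differ in at most $5m$ cells per column.*
3. *For every set $G$ of rows, $\sum_a\|z_a\|^2\le\sum_{a\in G}\|x_a-g_a\|^2+\sum_{a\notin G}\|z'_a\|^2$.*

Lemmas A.3 and A.4 imply that
$$\operatorname{dist}(\tilde x_a,C^\star)=O(L)\quad\text{for every }a.\tag{2}$$
Because $X-\widetilde X$ is sparse, it is nearly orthogonal to every low-rank matrix with bounded rows.

**Lemma A.5.** *Let $I$ be a set of rows disjoint from $H\cup E$. Let $q_a$, $a\in I$, be vectors of norm at most $\Lambda$ in a subspace of dimension at most $2k$. Then*
$$\Bigl|\sum_{a\in I}\langle x_a-\tilde x_a,q_a\rangle\Bigr|=O\bigl(\Lambda\sqrt{kmV}\bigr).$$

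Finally, few surviving rows are anchored far from their own center. Markov's inequality would bound their number by $O(s)$, and we need an extra factor of $\varepsilon$.

**Lemma A.6.** *There is a set $F$ of $O(\varepsilon s)$ rows such that $\|o_a-g_a\|=O(L)$ for all $a\notin H\cup E\cup F$.*

**Proof of Theorem 2.1.** The algorithm solves two linear programs of polynomial size and calls one polynomial-time approximation algorithm. Its other steps are elementary.

Let $G$ be the set of rows outside $H\cup E\cup F$. By (1) and the lemmas, $|E\cup F|=O(\varepsilon s)$, and the number of rows outside $G$ is $O(s)\le h/2$. Define
$$V_G=\sum_{a\in G}\|x_a-o_a\|^2,\qquad \Delta=\sum_{a\in G}\bigl(\|x_a-g_a\|^2-\|z_a\|^2\bigr).$$
Since $z'$ vanishes on $H$, parts 1 and 3 of Lemma A.4 give
$$\Delta\ge-|E\cup F|\cdot O(L^2)=-O(\varepsilon V).\tag{3}$$
For arbitrary points $c_a$, expanding the squares around $g_a$ gives
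$$\sum_{a\in G}\|x_a-c_a\|^2=\sum_{a\in G}\|\tilde x_a-c_a\|^2+\Delta-2\sum_{a\in G}\langle x_a-\tilde x_a,c_a-g_a\rangle.\tag{4}$$
If the $c_a$ take at most $k$ values, then the vectors $c_a-g_a$ span at most $2k$ dimensions, so Lemma A.5 applies to the last sum.

We first bound the cost of $C^\star$ on $\widetilde X$. Take $c_a=o_a$ in (4). By Lemma A.6 we may use $\Lambda=O(L)$, and $L\sqrt{kmV}\le\varepsilon V$ by (1). Hence
$$\sum_{a\in G}\|\tilde x_a-o_a\|^2\le V_G-\Delta+O(\varepsilon V)=O(V).\tag{5}$$
The rows in $H$ equal their anchors and cost $O(sR^2)=O(\varepsilon^2V)$ in total. By (2), the rows in $E\cup F$ cost $O(\varepsilon sL^2)=O(\varepsilon V)$. Therefore
$$\operatorname{cost}(\widetilde X,C)\le\gamma\operatorname{cost}(\widetilde X,C^\star)\le\gamma\bigl(V_G-\Delta+O(\varepsilon V)\bigr)=O(\gamma V).\tag{6}$$

Next, $C$ has a center near each $c^\star_i$. Each of the at least $h/2$ rows $a\in P_i\cap G$ satisfies
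$$\operatorname{dist}(c^\star_i,C)^2\le2\|\tilde x_a-o_a\|^2+2\operatorname{dist}(\tilde x_a,C)^2.$$
Summing over these rows and using (5) and (6), we obtain
$$\zeta:=\max_i\operatorname{dist}(c^\star_i,C)=O(\sqrt\gamma\,R).\tag{7}$$

We now bound the cost of $C$ on $X$. Let $c_a$ be the center of $C$ nearest to $\tilde x_a$. By (2) and (7),
$$\|c_a-g_a\|\le\|z_a\|+\operatorname{dist}(\tilde x_a,C^\star)+\zeta=O(\sqrt\gamma\,L).$$
So (4) and Lemma A.5 give
$$\sum_{a\in G}\operatorname{dist}(x_a,C)^2\le\operatorname{cost}(\widetilde X,C)+\Delta+O(\gamma\varepsilon V).$$
For the $O(s)$ other rows we use $\operatorname{dist}(x_a,C)\le\|x_a-o_a\|+\zeta$. By Cauchy–Schwarz and (1),
$$\sum_{a\notin G}\operatorname{dist}(x_a,C)^2\le V-V_G+O\bigl(\zeta\sqrt{sV}+s\zeta^2\bigr)\le V-V_G+O(\gamma\varepsilon V).$$
Adding these two bounds and substituting (6),
$$\operatorname{cost}(X,C)\le V+(\gamma-1)(V_G-\Delta)+O(\gamma\varepsilon V).$$
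The theorem follows from $V_G\le V$ and (3). ∎

### A.2 Proof of Auxiliary Lemmas

**Proof of Lemma A.1.** We may discard elements of weight zero. Fix $\lambda>0$. For $w\in(0,1]^\Omega$ define
$$A(w)=\lambda I+\sum_\omega Z_\omega w_\omega v_\omega v_\omega^\top,\qquad \Psi(w)=\log\det A(w)-\frac1{2M}\sum_\omega Z_\omega\log w_\omega .$$
The first term of $\Psi$ is at least $k\log\lambda$, and the second tends to $+\infty$ when any $w_\omega\to0$. So $\Psi$ has a minimizer $w$. Put
$$A=A(w),\qquad \tau_\omega=w_\omega v_\omega^\top A^{-1}v_\omega,\qquad B=\{\omega:w_\omega<1\}.$$
The partial derivative of $\Psi$ in $w_\omega$ is $(Z_\omega/w_\omega)(\tau_\omega-\frac1{2M})$. Thus $\tau_\omega\le\frac1{2M}$ everywhere, with equality on $B$. Since $\sum_\omega Z_\omega\tau_\omega=\operatorname{tr}(A^{-1}(A-\lambda I))\le k$, the weight of $B$ is at most $2kM$.

By Cauchy–Schwarz, $w_\omega\langle v_\omega,\theta\rangle^2\le\tau_\omega\,\theta^\top A\theta$. Splitting $Z=W+(Z-W)$ in the definition of $A$ gives
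$$\theta^\top A\theta\le\lambda\|\theta\|^2+\sum_\omega W_\omega\langle v_\omega,\theta\rangle^2+\tfrac12\theta^\top A\theta .$$
As $w=1$ outside $B$, we conclude that
$$\sum_{\omega\notin B}Z_\omega\langle v_\omega,\theta\rangle^2\le\theta^\top A\theta\le2\lambda\|\theta\|^2+2\sum_\omega W_\omega\langle v_\omega,\theta\rangle^2 .$$
The set $B$ does not depend on $\theta$ or $W$, and it has finitely many possible values. Let $\lambda\to0$ along a sequence on which it is constant. ∎

**Proof of Lemma A.2.** We first exhibit a feasible solution of the program in Algorithm 2. Take $Z_{ab}=1/n_i$ if $a,b\in P_i$, and zero otherwise. Obtain $Z^\ell$ by zeroing each pair that contains a row whose $\ell$-th cell is corrupted. This removes weight at most $2m$. Hence the optimal value is at most
$$\sum_i\frac1{n_i}\sum_{a,b\in P_i}\|x_a-x_b\|^2\le2V .$$

Now let $Z,Z^\ell$ be the optimal solution. Obtain $W^\ell$ from $Z^\ell$ by zeroing the same pairs. Since $Z$ is doubly stochastic, $\sum_{a,b}(Z_{ab}-W^\ell_{ab})\le4m$. Whenever $W^\ell_{ab}>0$, both cells are correct, so
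$$(o_{a\ell}-o_{b\ell})^2\le3\bigl[(o_{a\ell}-x_{a\ell})^2+(y_{a\ell}-y_{b\ell})^2+(x_{b\ell}-o_{b\ell})^2\bigr].$$
It follows that $\sum_{\ell,a,b}W^\ell_{ab}(o_{a\ell}-o_{b\ell})^2\le3(V+2V+V)=12V$.

Apply Lemma A.1 to the set of pairs, with $v_{ab}=e_{\sigma(a)}-e_{\sigma(b)}$ and $M=4m$. For column $\ell$, take $W=W^\ell$ and let $\theta$ list the $\ell$-th coordinates of the centers. Summing over $\ell$, we get a set $B$ of weight at most $8km$ with
$$\sum_{(a,b)\notin B}Z_{ab}\|o_a-o_b\|^2\le24V .$$
Let $E$ consist of the rows $a$ with $\sum_{b:(a,b)\in B}Z_{ab}>1/8$. Then $|E|\le64km$.

Fix $a\notin E$ and a column $\ell$. Under the weights $Z_{ab}$, the indices $b$ with $|y_{b\ell}-o_{a\ell}|\ge|\mu_{a\ell}-o_{a\ell}|$ have weight at least $1/2$. Those with $(a,b)\in B$ have weight at most $1/8$. Those with a corrupted $\ell$-th cell have weight at most $m/h\le1/8$. Therefore
$$(\mu_{a\ell}-o_{a\ell})^2\le4\sum_{b:(a,b)\notin B}Z_{ab}(x_{b\ell}-o_{a\ell})^2 .$$
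Sum over $\ell$ and $a\notin E$, and use $\|x_b-o_a\|^2\le2\|x_b-o_b\|^2+2\|o_a-o_b\|^2$. The total is at most $4(2V+48V)=200V$. ∎

**Proof of Lemma A.3.** As $\varepsilon_0$ is small, $|E|\le h/4$. Let
$$R_i^2=\frac4{n_i}\sum_{a\in P_i\setminus E}\|\mu_a-o_a\|^2.$$
Then $\sum_in_iR_i^2\le800V$, and so $R_i\le30R$. By Markov's inequality, at least $n_i-|E|-n_i/4\ge h/2$ of the medians lie within $R_i$ of $c^\star_i$. Thus
$$\varrho_a\le\|\mu_a-o_a\|+R_{\sigma(a)}\quad\text{for every }a.\tag{8}$$
The choice $b=a$ in Step 3 shows that $\|\nu_a-\mu_a\|\le2\varrho_a$. With (8) and Lemma A.2, this gives $\sum_{a\notin E}\|\nu_a-o_a\|^2=O(V)$.

Call a row $a$ *central* if $\|\mu_a-o_a\|\le30R$. A central row has $\varrho_a\le60R$ by (8). At most $|E|+200h/900<h/2$ rows are not central.

Take any row $a$, and let $b$ be its minimizer in Step 3. The ball defining $\varrho_b$ contains $\mu_{b'}$ for some central $b'$. By the choice of $b$ and the triangle inequality,
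$$2\varrho_b\le\|\mu_b-\mu_{b'}\|+2\varrho_{b'}\le\varrho_b+120R .$$
Hence $\operatorname{dist}(\nu_a,C^\star)\le\varrho_b+30R\le150R$. Anchors are among the $\nu_a$, so the first claim follows.

The cost of $C^\star$ on the points $\nu_a$ is thus at most $O(V)+|E|(150R)^2=O(V)$. Step 4 then ensures $\sum_a\|\nu_a-g_a\|^2=O(V)$. The second claim follows from $\|x_a-g_a\|\le\|x_a-o_a\|+\|o_a-\nu_a\|+\|\nu_a-g_a\|$. ∎

**Proof of Lemma A.4.** In the program of Algorithm 3, let $\alpha$ indicate $E$, let $\beta$ indicate the corrupted cells, and let $w$ indicate the correct cells of rows outside $E$. This is feasible and has value $O(V)$ by Lemma A.3. In the optimal solution, every cell surviving Step 2 has $w_{a\ell}>1/3$. The squared entries after Step 2 therefore sum to $O(V)$. After the $s$ largest rows are removed, each row has squared norm $O(V/s)$. Also $|H|\le192km+s=O(s)$. This proves part 1.

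Outside $H$, a cell of $\widetilde X$ equals the cell of $X$ unless it was corrupted, zeroed in Step 2, or zeroed in Step 4. These cases cover at most $m$, $3m$ and $m$ cells per column, which proves part 2.

In each column of $z'$, removing the $m$ largest cells leaves a sum of squares no larger than removing the corrupted cells would. So $\sum_a\|z_a\|^2$ is at most the sum of $(z'_{a\ell})^2$ over correct cells. In a correct cell, $z'_{a\ell}$ is either $0$ or $x_{a\ell}-g_{a\ell}$. This proves part 3. ∎

**Proof of Lemma A.5.** Let $\Pi$ be the orthogonal projection onto the subspace. Then $q_{a\ell}^2=\langle q_a,\Pi e_\ell\rangle^2\le\Lambda^2\Pi_{\ell\ell}$. Let $S$ be the set of cells in the rows $I$ where $X$ and $\widetilde X$ differ. By part 2 of Lemma A.4,
$$\sum_{(a,\ell)\in S}q_{a\ell}^2\le5m\Lambda^2\operatorname{tr}\Pi\le10km\Lambda^2 .$$
By Lemmas A.3 and A.4,
$$\sum_{a\in I}\|x_a-\tilde x_a\|^2\le2\sum_{a\notin E}\|x_a-g_a\|^2+2\sum_a\|z_a\|^2=O(V).$$
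The claim follows from Cauchy–Schwarz over $S$. ∎

**Proof of Lemma A.6.** If $V=0$, then $g_a=x_a=o_a$ outside $E$, and we take $F=\emptyset$. Otherwise let $o'_a$ be the center of $C^\star$ nearest to $g_a$. By Lemmas A.3 and A.4, there is a constant $K\ge1$ such that both $g_a$ and $\tilde x_a$ are within $KL$ of $o'_a$. Define
$$F=\{a\notin H\cup E:\|o_a-o'_a\|>4KL\}.$$
Rows outside $H\cup E\cup F$ satisfy $\|o_a-g_a\|\le5KL$.

For $a\in F$, let $q_a$ be the unit vector in the direction $o_a-o'_a$. Since $x_a$ is at least as close to $o_a$ as to $o'_a$,
$$\langle x_a-o'_a,q_a\rangle\ge\tfrac12\|o_a-o'_a\|>2KL .$$
On the other hand, $\langle\tilde x_a-o'_a,q_a\rangle\le KL$. Hence $\langle x_a-\tilde x_a,q_a\rangle>L$. The vectors $q_a$ lie in the span of $C^\star$, so Lemma A.5 gives $|F|\,L=O(\sqrt{kmV})$. Thus $|F|=O(\sqrt{kms})=O(\varepsilon s)$. ∎

### A.3 Proof of Corollary 2.2

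We use the following uniform bound, which is the Rademacher estimate of Biau et al. (2008) combined with McDiarmid's inequality. Suppose a distribution is supported in a Euclidean ball of radius $D$. With probability $1-\delta$, every nonempty set of at most $k$ centers in the ball has expected cost at most its average cost on $n$ samples plus $O(D^2(k+\sqrt{\log(1/\delta)})/\sqrt n)$.

Let $C^\star$ be the optimal solution in the statement, with assignment $\sigma$, and let $r(x)=\operatorname{dist}(x,C^\star)$. Set $\phi(x)=x$ if $r(x)^2\le v/\eta$, and $\phi(x)=c^\star_{\sigma(x)}$ otherwise. By Markov's inequality, $\phi$ moves mass at most $\eta$. Let $v'=\mathbb E\,r(\phi(x))^2\le v$, and let $X$ be the image of the uncorrupted sample under $\phi$.

By Hoeffding's inequality, the following all hold with probability $1-\delta/2$:

- At most $2\eta n$ samples are moved.
- Every cluster's frequency is within $O(\sqrt{\log(2k/\delta)/n})\le p/2$ of its mass.
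- $V=\operatorname{cost}(X,C^\star)\le n(v'+\eta v)$.

On this event, Theorem 2.1 applies to $X$ with $\varepsilon=\Theta((k\eta/p)^{1/4})$.

Delete from $C$ any center that is not nearest to a row of $\widetilde X$. The set remains $\gamma$-approximate for $\widetilde X$, and its cost on $P$ does not decrease. By (7), each $c^\star_i$ is within $\zeta=O(\sqrt{\gamma v/p})$ of $C$. Fix a deterministic $D=O(\sqrt{\gamma v/\eta})$ that is at least both $\zeta$ and $\sqrt{v/\eta}$.

Let $\phi_i(x)=\phi(x)$ if $\sigma(x)=i$, and $\phi_i(x)=c^\star_i$ otherwise. Then
$$\operatorname{dist}(\phi(x),C)^2=\sum_i\Bigl(\operatorname{dist}(\phi_i(x),C)^2-\mathbf 1[\sigma(x)\ne i]\operatorname{dist}(c^\star_i,C)^2\Bigr).$$
Both $\phi_i(x)$ and its nearest center in $C$ lie within $3D$ of $c^\star_i$. Apply the uniform bound to each $\phi_i(x)$ with failure probability $\delta/(2k)$, and the frequency bound to the indicators. The total deviation is $O(k^2D^2\sqrt{\log(2/\delta)/n})=O(\gamma\eta v)$. Hence
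$$\mathbb E\operatorname{dist}(\phi(x),C)^2\le\gamma(1+O(\varepsilon))v'+O(\gamma\eta v).$$
On the moved mass we use $\operatorname{dist}(x,C)\le r(x)+\zeta$. This mass contributes at most
$$v-v'+2\zeta\sqrt{\eta v}+\eta\zeta^2=v-v'+O(\gamma\varepsilon v).$$
Adding the two bounds proves the corollary. ∎

## B Corrupted Rows

Part 1 of Theorem 3.1 follows from Theorem 2.1 with $\gamma=1$ when $\varepsilon^\star=(km/h)^{1/4}$. Otherwise it follows from the next lemma with $M=dm$.

**Lemma B.1.** *Suppose $X$ is $h$-balanced and $Y$ differs from $X$ in at most $M\le h/4$ rows. Then a $(1+O(\sqrt{M/h}))$-approximation for $X$ can be computed from $Y$.*

**Proof.** Consider all ways to discard a set $S$ of at most $M$ rows and partition the rest into at most $k$ clusters of size at least $h/2$. Choose the one of least cost on $Y$. Let $C$ be its set of centroids, and let $c_a$ be the centroid assigned to row $a$.

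Let $C^\star$ be an $h$-balanced optimal solution, with $V,R,o_a$ as before. Let $B$ be the set of corrupted rows, and let $I$ be the set of rows outside $B\cup S$. Discarding $B$ and using $C^\star$ is feasible, so $\sum_{a\notin S}\|y_a-c_a\|^2\le V$. Consequently $\sum_{a\in I}\|c_a-o_a\|^2\le4V$. Every center of $C$ and of $C^\star$ serves at least $h/4$ rows of $I$. So each center of either set is within $4R$ of the other set, and
$$|\operatorname{dist}(x,C)-\operatorname{dist}(x,C^\star)|\le4R\quad\text{for all }x.\tag{9}$$

It is also feasible to discard $S$ and assign the remaining rows to nearest centers of $C^\star$, using $\sigma$ on $I$. Hence
$$\sum_{a\notin S}\bigl(\operatorname{dist}(y_a,C)^2-\operatorname{dist}(y_a,C^\star)^2\bigr)\le0 .$$
To turn the left side into $\operatorname{cost}(X,C)-V$, remove the terms of the points $y_a$ with $a\in B\setminus S$, and add those of the points $x_a$ with $a\in B\cup S$. Each of these two groups has at most $2M$ points, and costs at most $V$ under one of $C$ and $C^\star$. By (9) and Cauchy–Schwarz, the change is $O(R\sqrt{MV}+MR^2)=O(V\sqrt{M/h})$. ∎

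## C Lower Bounds

As in Bartlett et al. (1998), we leave one spare center with two competing locations. What is specific to our model is how cheaply the adversary can hide which location is better.

**Proof of Theorem 3.1, part 2.** Let $\xi=10^{-3}$ and set
$$J=\min\{k-2,d-1\},\qquad D=\Bigl\lfloor\min\Bigl\{\frac{d-1}J,\sqrt{\frac{\xi h}{mJ}}\Bigr\}\Bigr\rfloor,\qquad Q=mJD,\qquad t=\sqrt{\frac{\xi h}Q}.$$
Since $mJ/h\le(\varepsilon^\star)^2\le\xi$, we have $D\ge1$. The definition of $D$ gives $t^2\ge D$ and $Q/h\le(\varepsilon^\star)^2$, so $t\ge2$ for small $\varepsilon_0$. Also $Q/h=\Omega((\varepsilon^\star)^2)$. This follows from $J\ge k/3$ if $J=k-2$, and from $Q\ge md/2$ if $J=d-1$. Thus $1/t=\Omega(\varepsilon^\star)$.

*The instances.* Reserve one coordinate, with unit vector $e_0$, and $J$ disjoint blocks of $D$ other coordinates. Let $u_j$ be the unit vector with entries $1/\sqrt D$ on block $j$. For a large integer $N\ge h$, the matrix $Y$ has the following rows.

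- There are $N$ copies of each of $k-1$ *heavy* points: the origin, the points $2tu_j$ for $1\le j\le J$, and the points $-10itu_1$ for $1\le i\le k-2-J$.
- There are $h$ copies of $e_0$ and $h$ copies of $-e_0$.
- For each sign, each block $j$ and each coordinate $\ell$ in that block, there are $m$ *probes* equal to $\pm te_0+tu_j$. We call $\ell$ the index of these probes.

There are $Q$ probes of each sign. To *shift* a probe of index $\ell$ is to add $te_\ell$ to it. Obtain $X^+$ from $Y$ by shifting all negative probes, and $X^-$ by shifting all positive probes. Then $Y$ is an $m$-corruption of both. Negating the coordinate $e_0$ exchanges the two multisets of rows, so they have the same optimal cost $\mathrm{OPT}$.

*One free center.* Let $\Phi_\pm(c)$ be the cost on $X^\pm$ of the heavy points together with one more center $c$. An unshifted probe $x$ has squared distance $\|x\|^2=2t^2$ to the nearest heavy point. A shifted probe $x$ of block $j$ satisfies
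$$\|x\|^2=3t^2+\frac{2t^2}{\sqrt D}\le5t^2,\qquad \|x-2tu_j\|^2=3t^2-\frac{2t^2}{\sqrt D}\le\|x\|^2-4t.\tag{10}$$
In particular, $\mathrm{OPT}\le\Phi_+(e_0)\le h+5Qt^2=1.005h$. Note also that $Qt=\xi h/t\le0.0005h$. We claim that
$$\max\{\Phi_+(c),\Phi_-(c)\}\ge\mathrm{OPT}+Qt\quad\text{for every }c.\tag{11}$$

Suppose first that $c$ is farther than $1/10$ from both $e_0$ and $-e_0$. It is at distance at least $1$ from one of them, so $\Phi_\pm(c)>1.01h$, and (11) holds.

Otherwise, by symmetry, assume $\|c+e_0\|\le1/10$. Let $c'$ be its mirror image, which is near $e_0$. We compare $c$ with $c'$ on $X^+$.

- The copies of $\pm e_0$ have the same total cost under both.
- A shifted probe $x$ has inner product at most $t+\|x\|/10\le1.3t$ with both $c$ and $c'$. By (10), it is closer to a heavy point than to either, so its cost is the same under both.
- An unshifted probe $x$ is positive. It gains nothing from $c$, since $\langle x,c\rangle<0$. From $c'$ it gains $2\langle x,c'\rangle-\|c'\|^2\ge1.7t-1.21\ge t$.

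Hence $\Phi_+(c)\ge\Phi_+(c')+Qt\ge\mathrm{OPT}+Qt$, which proves (11).

*Arbitrary centers.* Let $C$ have cost at most $2h$ on $X^+$ or on $X^-$. Each heavy point then has a center within $\kappa=\sqrt{2h/N}$. For $\kappa\le1/10$ these centers are distinct. Let $c$ be the remaining center, or $c=0$ if there is none. Moving the other centers onto the heavy points increases the cost of each non-heavy row $x$ by at most $2\kappa\|x\|$. These rows do not depend on $N$. So for large $N$,
$$\operatorname{cost}(X^\pm,C)\ge\Phi_\pm(c)-Qt/2 .$$

If $C$ is optimal for one of the two instances, then the corresponding value $\Phi_\pm(c)$ is below $1.01h$. So $c$ is within $1/10$ of $e_0$ or $-e_0$ and serves its $h$ copies. Every other center serves $N$ heavy rows. Thus both instances are $h$-balanced.

By (11), every $C$ costs at least $\mathrm{OPT}+Qt/2\ge(1+\frac{\xi}{3t})\mathrm{OPT}$ on one of the two instances. The algorithm sees $Y$ in both cases, so on one of them this happens with probability at least $1/2$. ∎

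With $J=D=1$, the construction changes only $m$ rows and has $1/t=\Theta(\sqrt{m/h})$. Together with Lemma B.1, this gives the ratio in the first line of the table in Section 1.2.

**Proof of Theorem 3.2.** Let $J=\min\{d,\lfloor(k-1)/2\rfloor\}$. Take two *hubs*, $q_1=0$ and $q_2=10e_1$. Let $Y$ consist of $2h$ copies of each point $q_j+e_\ell$ with $j\in\{1,2\}$ and $1\le\ell\le J$, and $2h$ copies of each of $k-1-2J$ further distinct points that are not hubs.

To obtain $X^j$, move exactly $h$ rows from the points $q_j+e_\ell$ to the hub $q_j$, taking at most $m$ rows for each $\ell$. This is possible because $mJ\ge h$, and it changes at most $m$ cells per column. The matrix $X^j$ has exactly $k$ distinct rows, each repeated at least $h$ times. So it is $h$-balanced and has optimal cost zero. Together, $X^1$ and $X^2$ have $k+1$ distinct rows, so every set of $k$ centers has positive cost on one of them. The algorithm sees $Y$ in both cases, and the theorem follows. ∎

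This construction changes $h$ rows in total. With Lemma B.1, it also gives the breakdown point in the first line of the table.
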